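# Polarization under Dual Influence: All Update Rates and the Worst-Case Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system changes both the tastes of its users and the styles of its creators. Lin et al. (NeurIPS 2024) modeled this feedback on the unit sphere. They proved that the population polarizes if every recommendation has probability at least $p_0>0$, provided that creators follow a sign rule and adapt more slowly than users. The speed of polarization was left open. We prove polarization for all update rates in $(0,1)$ and a much larger class of impact functions. With at least three creators, we determine exactly which initial states polarize. We then bound the time. With $m$ users, $n$ creators and creator update rate $\eta_c$, the expected time in the regime of Lin et al. is at most $p_0^{-O((m+n)/\eta_c)}$ once $m\gtrsim\ln n$. For large populations, small rates and small $np_0$, some policy needs time $(np_0)^{-\Omega((m+n)/\eta_c)}$. In fixed dimension, the exponents agree up to a constant factor when $p_0\le n^{-1-\delta}$. Finally, polarization can fail if both sides respond through the inner product.

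## 1 Introduction

Content platforms shape the population that they serve. Viewers come to like what they are shown, and creators adjust their work to the audience they receive. Over many rounds, this loop can reduce a varied population to two opposite camps. A designer needs to know when this happens and how soon.

Lin, Jin, Estornell, Zhang, Chen and Liu [8] introduced *user-creator feature dynamics* to study the loop. Users respond to creators through an impact function $f$ at rate $\eta_u$. Creators respond to users through an impact function $g$ at rate $\eta_c$. Theorem 3.3 of [8] states that almost every initial state polarizes if all recommendation probabilities are at least $p_0>0$ and
$$
g=\operatorname{sign}\langle u,v\rangle,\qquad |f|\ge L_f>0\ \text{ when }\langle u,v\rangle\neq0,\qquad \eta_c\le L_f\eta_u/2,\qquad \eta_u<1/2. \tag{1}
$$

Three questions remain there. The authors expect the theorem to hold for other functions $g$. Their default simulations use $f=\langle u,v\rangle$ and $\eta_c=\eta_u$, and both choices violate (1). They also pose the rate of convergence as an open problem. The waiting-time estimate implicit in their proof is at least doubly exponential in $n$.

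**Our contributions.** We first remove the restrictions in (1) (Section 3). Any rates in $(0,1)$ are allowed, and only one of the two impacts has to stay bounded away from zero near orthogonality. For $n\geq 3$, we replace "almost every initial state" by a necessary and sufficient condition.

Second, we bound the polarization time from both sides (Section 4). The upper bound is singly exponential and does not depend on the dimension. In the parameter range of Corollary 4.3, the worst-case expected time is
$$
\exp\Big(\Theta\Big(\frac{m+n}{\eta_c}\ln\frac1{p_0}\Big)\Big).
$$
In particular, no polynomial bound follows from the hypotheses of [8].

Third, we show that our condition near orthogonality cannot be dropped (Section 5). If $f=g=\langle u,v\rangle$, a policy with all probabilities at least $p_0$ can avoid polarization forever, with positive probability, from an open set of states.

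### 1.1 Related Work

**Feedback in recommender systems.** The closest work is [8]. We use its model, its reflection argument, and its plan of finding one polarizing sequence of recommendations and waiting for it to occur. The sequences we construct are different. The inner-product user update was studied by Dean and Morgenstern [3]. Other treatments of user-creator feedback include [9, 10].

**Geometric opinion dynamics.** Biased assimilation on the sphere was introduced by Hązła et al. [6] and developed by Gaitonde, Kleinberg and Tardos [4]. Alidou et al. [1] study a process in which one random agent influences one other agent per step. They prove polarization for update functions bounded away from zero. Alidou, Baligács and Hązła [2] prove it for the inner-product rule, from every configuration that does not split into two orthogonal groups. They leave the speed open.

Our acute sets are the strictly convex configurations of [1], and our irreducibility condition adapts their non-separability. Their theorems do not apply here, since recommendations depend on the state, only user-creator pairs interact, and every user must interact at every step.

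**Drift and control.** The lower bound uses an exponential-moment argument in the style of Hajek [5]. The counterexample uses a standard type of control-Lyapunov function for switched linear systems; see Jungers and Mason [7]. We prove the versions we need.

## 2 Model: User-Creator Feature Dynamics

There are $m\geq1$ users and $n\ge2$ creators, together called *agents*. Each agent holds a vector in $\mathbb S^{d-1}$, with $d\ge2$. We use the same letter for an agent and its vector, and a prime for the value after one step. Let $\mathcal P(x)=x/\|x\|$ and $\eta_u,\eta_c\in(0,1)$.

**1) Recommendation.** Given the past, users draw creators independently. User $j$ draws creator $i$ with probability $p_{ij}^t\ge p_0>0$. A *policy* is any rule that chooses such probabilities from the history. The outcome is an *assignment* $\sigma$ of a creator to each user. Every assignment has conditional probability at least $p_0^m$. A *path* is a finite sequence of assignments.

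**2) User update.** If $\sigma(u)=v$, then $u'=\mathcal P\big(u+\eta_u f(v,u)v\big)$.

**3) Creator update.** A creator $v$ with audience $J=\sigma^{-1}(v)\ne\emptyset$ moves to $v'=\mathcal P\big(v+\frac{\eta_c}{|J|}\sum_{u\in J}g(u,v)u\big)$. A creator with no audience stays in place.

**Impact functions.** We always assume (A1) and (A2) below. Condition (A3) is assumed only where stated.

- **(A1)** $f$ and $g$ are Borel, take values in $[-1,1]$, and have the same sign ($+$, $-$ or $0$) as $\langle u,v\rangle$.
- **(A2)** For each $s\in(0,1]$, the number $\psi(s)=\inf\{\min(|f(v,u)|,|g(u,v)|):|\langle u,v\rangle|\ge s\}$ is positive.
- **(A3)** There is $L>0$ such that $\max(|f(v,u)|,|g(u,v)|)\ge L$ whenever $\langle u,v\rangle\ne0$.

All three hold in the setting of [8, Theorem 3.3]. They also hold for $f=\langle u,v\rangle$ together with $g=\operatorname{sign}\langle u,v\rangle$.

Both updates have the form
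$$
x'=\mathcal P\Big(x+\sum_y w_{xy}y\Big),\qquad \sum_y|w_{xy}|<1,\qquad w_{xy}\langle x,y\rangle\ge0. \tag{2}
$$
Here $w_{xy}\neq0$ exactly when $x$ and $y$ are matched and not orthogonal. The vector inside $\mathcal P$ has norm in $[1,2]$.

We may *orient* the agents by fixing signs $\varsigma_x\in\{\pm1\}$ and replacing $x$ by $\varsigma_xx$ and $w_{xy}$ by $\varsigma_x\varsigma_yw_{xy}$. This preserves (2) and every $|w_{xy}|$.

## 3 Polarization at All Update Rates

As in [8], a state is *$R$-bi-polarized* if there is a vector $c$ such that every agent is within distance $R$ of $c$ or $-c$. This includes consensus. Let $\tau_R$ be the first time this holds. The dynamics *polarizes* if there is a unit vector $c$ such that every agent converges to $c$ or $-c$.

**Definition 3.1.** Form a graph on all agents by joining every two that are not orthogonal. A state is *irreducible* if this graph is connected and has at least one user-creator edge. A state is *tie-free* if neither it nor any state reachable from it by a path has an orthogonal user-creator pair.

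Call an impact function *piecewise analytic* if, on each of the regions $\langle u,v\rangle>0$ and $\langle u,v\rangle<0$, it agrees with a real-analytic function $\mathbb S^{d-1}\times\mathbb S^{d-1}\to[-1,1]$. The examples in [8] are all of this kind.

**Proposition 3.2.** *Almost every state is irreducible. If $f$ and $g$ are piecewise analytic, almost every state is tie-free.*

The proof is in Appendix E.

**Theorem 3.3.** *Assume (A3) and $n\ge3$. For all $\eta_u,\eta_c\in(0,1)$ and every policy, the following hold.*

*(a) From an irreducible state, the dynamics polarizes almost surely, and $\mathbb E\tau_R\le K\ln(2/R)$ for all $R\in(0,1)$. The constant $K$ depends only on $m,n,p_0,\eta_u,\eta_c,L,\psi$.*

*(b) From any other state, some two agents remain orthogonal forever.*

*For $n=2$, the conclusion of (a) holds from every tie-free state.*

So the relative speed of users and creators has no bearing on whether the system polarizes.

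Call a set $S$ of agents *acute* if it can be oriented so that all inner products within it are positive. The smallest of these inner products is its *margin*. A state is *aligned* if the set of all agents is acute with margin at least $1/8$. The proof rests on two lemmas.

**Lemma 3.4.** *Assume (A3). There is $T=T(m,n,\eta_u,\eta_c,L,\psi)$ such that a path of length at most $T$ leads to an aligned state from every irreducible state if $n\ge3$, and from every tie-free state if $n\ge2$.*

The proof, in Appendix B, grows a tight cluster one agent at a time. Until the cluster contains all users, one creator is kept outside to serve the remaining users.

**Lemma 3.5.** *Suppose that from every reachable state, a path of length at most $T$ leads to an aligned state. Put $q=\lceil n/m\rceil$ and $\alpha=2^{-q-1}\eta_u\eta_c\psi(1/8)^2$. Then the dynamics polarizes almost surely, and for $R\in(0,1)$,*
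$$
\mathbb E\tau_R\le Tp_0^{-mT}+(q+1)\,p_0^{-m(q+1)}\big\lceil\alpha^{-2}\ln(2/R^2)\big\rceil. \tag{3}
$$

*Proof.* Each block of $T$ steps reaches an aligned state with conditional probability at least $p_0^{mT}$. This gives the first term.

From then on, let $D$ be one minus the margin. By Lemma A.2, $D$ never increases. Moreover, each block of $q+1$ steps multiplies $D$ by at most $1-\alpha^2$ with conditional probability at least $p_0^{m(q+1)}$. Once $D\le R^2/2$, the state is $R$-bi-polarized. This gives the second term.

It also follows that $D\to0$ almost surely. The convex cones generated by the oriented vectors are nested, so these vectors have a common limit. ∎

*Proof of Theorem 3.3.* Irreducibility is preserved by every step (Lemma A.3), and tie-freeness is preserved by definition. Lemmas 3.4 and 3.5 now give (a) and the statement for $n=2$.

For (b), if there is no user-creator edge, nobody ever moves. If the graph is disconnected, the agents lie in two orthogonal subspaces, and (2) keeps each agent in its own subspace. ∎

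## 4 Time to Polarization

We now turn to the rate question of [8]. The hypotheses on impacts and rates in the next theorem follow from (1), with $L=L_f$.

**Theorem 4.1 (upper bound).** *For each $L\in(0,1]$ there is $C=C(L)$ with the following property. Suppose that $|f|,|g|\ge L$ on non-orthogonal pairs, $\eta_u\le1/2$, $\eta_c\le L\eta_u/2$, and $m\ge C\ln n$. Then in every dimension, for every policy and every tie-free initial state,*
$$
\mathbb E\tau_R\le p_0^{-C(m+n)/\eta_c}\ln(2/R)\qquad\text{for all }R\in(0,1).
$$

**Theorem 4.2 (lower bound).** *For each $d\geq2$ and $L\in(0,1]$ there is $c=c(d,L)>0$ with the following property. Suppose that $\psi(1/2)\ge L$, $\min(m,n)\ge1/c$, $\eta_c\le\eta_u\le c$, and $np_0\le c$. Then there are a policy depending only on the current state, and a nonempty open set of initial states, for which*
$$
\Pr[\tau_R\le t]\le(t+1)\,(np_0)^{c(m+n)/\eta_c}\qquad\text{for all }t\ge0,\ R\le1/2.
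$$

The lower bound holds for every such pair $f,g$. Only the policy and the initial states are specially chosen.

**Corollary 4.3.** *Fix $d$, $L$, $R\in(0,1/2]$ and $\delta>0$. Let $f,g$ be piecewise analytic, assume the hypotheses of both theorems, and let $p_0\le n^{-1-\delta}$. Then the supremum of $\ln\mathbb E\tau_R$ over policies and tie-free initial states is*
$$
\Theta\Big(\frac{m+n}{\eta_c}\ln\frac1{p_0}\Big).
$$

*Proof.* The open set in Theorem 4.2 contains tie-free states, by Proposition 3.2. Let $\rho=(np_0)^{c(m+n)/\eta_c}$. We may assume $c\leq1/2$, so $\rho\le1/2$. Taking $t+1=\lfloor1/(2\rho)\rfloor$ gives $\mathbb E\tau_R\ge1/(8\rho)$. Finally, $\ln\frac1{np_0}\ge\frac{\delta}{1+\delta}\ln\frac1{p_0}$. The upper bound is Theorem 4.1. ∎

Without the assumption $p_0\le n^{-1-\delta}$, the two exponents differ by a factor $O(\ln n)$.

The upper bound comes from a path in which each agent takes part in $O(1/\eta_c)$ interactions on average.

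**Lemma 4.4.** *Under the hypotheses of Theorem 4.1, a path of length $O_L\big((1+n/m)/\eta_c\big)$ leads from any tie-free state to an aligned state.*

In the proof (Appendix C), most users hold one creator nearly still. The others travel between that creator and distant creators, and draw the distant ones in.

*Proof of Theorem 4.1.* Apply (3) with $mT=O_L((m+n)/\eta_c)$. We have $m(q+1)\le2m+n$ and $\alpha\ge2^{-q-1}L^2\eta_c^2$. Since $p_0\le1/2$, each of $T$, $q+1$ and $\alpha^{-2}$ is at most $p_0^{-O_L((m+n)/\eta_c)}$. ∎

The lower bound comes from a steering rule that tolerates errors on a constant fraction of the users.

**Lemma 4.5.** *Fix $d$ and $L$. There are $c_1,c_2>0$ such that the following holds whenever $\psi(1/2)\ge L$, $\eta_c\le\eta_u$, and $m$, $n$, $1/\eta_u$ are large enough in terms of $d,L$. There are a continuous function $\Phi\ge0$ of the state that vanishes somewhere, a level $H\ge c_2(m+n)/\eta_c$, and a measurable state-dependent assignment $\sigma^*$, such that in every state with $\Phi\le H$:*

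*(a) every unit vector is within $1/10$ of $v$ or $-v$ for some creator $v$;*

*(b) every assignment gives $\Phi'-\Phi\le6m$;*

*(c) if $\Phi\ge H/3$, an assignment that differs from $\sigma^*$ at $k$ users gives $\Phi'-\Phi\le6k-c_1m$.*

The proof is in Appendix D.

*Proof of Theorem 4.2.* Let $\varepsilon=np_0$. Each user receives a uniformly random creator with probability $\varepsilon$, and otherwise follows $\sigma^*$. All recommendation probabilities are then at least $p_0$.

Put $\lambda=\frac16\ln(1/\varepsilon)$. The number $k$ of deviating users is stochastically dominated by $\mathrm{Bin}(m,\varepsilon)$. Hence, for $c$ small enough,
$$
\mathbb E\,e^{\lambda(6k-c_1m)}\le\big(2\varepsilon^{c_1/6}\big)^m\le1\qquad\text{and}\qquad 6m\le H/3.
$$

Start in the open set $\{\Phi<H/3\}$. Let $\tau$ be the first time that $\Phi>H$, and let $Y_t=\exp(\lambda\Phi_{t\wedge\tau})$. Using (c) when $\Phi\ge H/3$ and (b) otherwise, we get
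$$
\mathbb E[Y_{t+1}\mid\text{past}]\le Y_t+e^{2\lambda H/3}.
$$
So $\mathbb EY_t\le(t+1)e^{2\lambda H/3}$, and Markov's inequality gives $\Pr[\tau\le t]\le(t+1)\varepsilon^{H/18}$.

Before time $\tau$, apply (a) to a unit vector orthogonal to any proposed center of bi-polarization. Some creator is then at distance at least $0.9$ from both the center and its negative. Thus $\tau_R\ge\tau$. ∎

## 5 Discussions on Designs and Assumptions

**(1) Softmax recommendation.** With sensitivity $\beta\ge0$, softmax satisfies $p_{ij}^t\ge e^{-2\beta}/n$. Theorem 3.3 therefore proves polarization in the default simulation setting of [8], for every finite $\beta$.

**(2) Uniform traffic.** It is observed in [8] that any positive share of uniform traffic forces polarization. The policy in Theorem 4.2 has such a share $\varepsilon$. Even so, when $\varepsilon$ is below a constant, it keeps a creator near every line through the origin for $\varepsilon^{-\Omega((m+n)/\eta_c)}$ steps. Eventual polarization is therefore compatible with diversity over an exponentially long horizon.

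**(3) Inner-product responses on both sides.** Condition (A3) cannot be removed from Theorem 3.3.

**Proposition 5.1.** *Let $f=g=\langle u,v\rangle$, $m=1$, $n=d=4$, and $\eta_u\in(0,1)$. For every sufficiently small $\eta_c$, there are $p_0>0$, a policy depending only on the current state, and a nonempty open set of initial states with the following property. With probability at least $1/2$, some two agents have absolute inner product below $1/10$ at all times.*

The proof is in Appendix E. By contrast, the inner-product rule does polarize in the uniformly random pairwise model of [2].

**(4) Very few creators.** The characterization in Theorem 3.3 would fail for $n=1$. Take sign impacts, a creator at $e_1$, and users at $(e_1\pm e_2)/\sqrt2$ and $e_2$. This state is irreducible. By symmetry the creator never moves, so neither does the third user.

## 6 Conclusion

Under (A1)–(A3) and with at least three creators, the dynamics polarizes exactly from the irreducible states, whatever the update rates. In the range of Corollary 4.3, we have also determined the logarithm of the worst-case expected time up to a constant factor.

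Some questions are not settled here. A factor $\ln n$ separates our exponents when $np_0$ is a small constant. The sharp upper bound needs slow creators and $m\gtrsim\ln n$. The lower bound uses a designed policy, so softmax may polarize faster. For $n=2$, we have not treated trajectories with exact orthogonalities.

## References

[1] A. M. Alidou, J. Baligács, M. Hahn-Klimroth, J. Hązła, L. Hintze, O. Scheftelowitsch. Inevitability of polarization in geometric opinion exchange. arXiv:2402.08446.

[2] A. M. Alidou, J. Baligács, J. Hązła. Geometric opinion exchange polarizes in every dimension. arXiv:2510.08190.

[3] S. Dean, J. Morgenstern. Preference dynamics under personalized recommendations. EC 2022.

[4] J. Gaitonde, J. Kleinberg, É. Tardos. Polarization in geometric opinion dynamics. arXiv:2106.12459.

[5] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14, 1982.

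[6] J. Hązła, Y. Jin, E. Mossel, G. Ramnarayan. A geometric model of opinion polarization. arXiv:1910.05274.

[7] R. M. Jungers, P. Mason. On feedback stabilization of linear switched systems via switching signal control. arXiv:1601.08141.

[8] T. Lin, K. Jin, A. Estornell, X. Zhang, Y. Chen, Y. Liu. User-creator feature polarization in recommender systems with dual influence. NeurIPS 2024. arXiv:2407.14094.

[9] L. Schüepp, C. Amo Alonso, F. Dörfler, G. De Pasquale. Socially-aware recommender systems mitigate opinion clusterization. arXiv:2601.02412.

[10] G. De Pasquale, S. Dean, P. Frasca. Recommender systems as control systems. arXiv:2605.01503.

## A Useful Lemmas

Let $\theta(x,y)=\arccos|\langle x,y\rangle|$. This is the usual metric on lines through the origin.

**Lemma A.1.** *Every agent satisfies $\theta(x,x')\le\sum_y|w_{xy}|\sin\theta(x,y)$. If $w=w_{xy}$ is the only nonzero weight of $x$, then the line of $x$ turns toward the line of $y$, within their plane, by an angle $\phi$ with*
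$$
\frac{|w|}{1+|w|}\sin\theta(x,y)\le\phi\le\tfrac12\theta(x,y).
$$

*Proof.* The vector inside $\mathcal P$ in (2) has component at least $1$ along $x$. Its component orthogonal to $x$ has norm at most $\sum_y|w_{xy}|\sin\theta(x,y)$. This bounds $\tan\theta(x,x')$, and hence $\theta(x,x')$.

With one weight, $\sin\phi=|w|\sin\theta(x,y)/\|x+wy\|$, which gives the lower bound. The upper bound holds because $|w|=1$ would give the bisector. ∎

A step is *closed* for a set $S$ if all weights between $S$ and its complement vanish. A set is *admissible* if it contains a user and a creator, and it either contains every user or omits some creator. For an admissible set, we can send all outside users to an outside creator.

**Lemma A.2.** *Let $S$ be acute with margin at least $s>0$, oriented accordingly.*

*(a) In a step closed for $S$, each $x\in S$ satisfies $x'=\lambda_x\sum_{y\in S}M_{xy}y$. Here $\lambda_x\ge1$, $M$ is row-stochastic, $M_{xx}\ge1/2$, and $w_{xy}/2\le M_{xy}\le w_{xy}$ for $y\ne x$. The set stays acute, and its margin does not decrease.*

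*(b) Suppose $S$ is admissible, with $m_S$ users and $n_S$ creators. Put $q=\lceil n_S/m_S\rceil$ and $\alpha=2^{-q-1}\eta_u\eta_c\psi(s)^2$. Some $q+1$ closed steps multiply one minus the margin by at most $1-\alpha^2$.*

*Proof.* (a) The weights within $S$ are nonnegative. Obtain $M$ by dividing the coefficients in (2) by $1+\sum_yw_{xy}$. A convex combination of unit vectors has norm at most $1$, so $\lambda_x\geq1$. The Gram matrix $G$ of $S$ therefore satisfies $G'\ge MGM^\top$ entrywise.

(b) Send outside users to an outside creator throughout. First assign all users of $S$ to one creator $v\in S$. In the next $q$ steps, assign them within $S$ so that every creator of $S$ has an audience at least once.

Consider column $v$ of the product of the matrices $M$. After $k\geq1$ steps, each user's entry is at least $2^{-k}\eta_u\psi(s)$. A creator with an audience in step $k+1$ gets an entry of at least $2^{-k-1}\eta_u\eta_c\psi(s)^2$, and keeps at least half of its entry in each later step. So every entry in column $v$ of the final product $\bar M$ is at least $\alpha$.

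Let $s_*$ be the initial margin. Since $G_{vv}=1$, every entry of $\bar MG\bar M^\top$ is at least $s_*+\alpha^2(1-s_*)$. ∎

**Lemma A.3.** *A step closed for $S$ preserves the linear span of $S$. Every step preserves irreducibility.*

*Proof.* The matrix $I+(w_{xy})_{x,y\in S}$ is strictly diagonally dominant, hence invertible. This proves the first claim.

For the second, we may assume that some weight is nonzero. Take any creator $v$ for which $J=\{u:w_{vu}\ne0\}$ is nonempty. Orient so that $\langle u,v\rangle>0$ on $J$. Put
$$
\tilde u=u+w_{uv}v,\qquad z=\sum_{u\in J}w_{vu}u,\qquad\tilde v=v+z,\qquad k=\sum_{u\in J}w_{vu}w_{uv}\in(0,1).
$$
Then $\sum_Jw_{vu}\tilde u=z+kv$, and this vector has positive inner product with $\tilde v$. So there is a user-creator edge after the step.

Suppose that after the step the agents split into nonempty sets $A,B$ with orthogonal spans. Say $v\in A$, and let $\Pi$ be the orthogonal projection onto the new span of $B$. From $\tilde v=(1-k)v+\sum_Jw_{vu}\tilde u$ we obtain
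$$
0=\langle\Pi\tilde v,v\rangle=(1-k)\|\Pi v\|^2+\sum_{u\in J\cap B}w_{vu}\langle\tilde u,v\rangle.
$$
Each term of the sum is positive, so $J\cap B=\emptyset$.

This applies to every such creator, with $A$ and $B$ exchanged if needed. So the step was closed for both $A$ and $B$. By the first claim, their spans were already orthogonal, which contradicts irreducibility. ∎

## B Proof of Lemma 3.4

Set
$$
\eta=\min(\eta_u,\eta_c/m),\qquad s_1=\frac{\eta L}{16},\qquad s_0=\frac{\eta^2\psi(s_1)^2}{64},\qquad\epsilon=\frac{\min(s_0,s_1)}{16}.
$$
Call $S$ *tight* if it can be oriented to have diameter at most $\epsilon$. Equivalently, $S$ is acute with margin at least $1-\epsilon^2/2$. By Lemma A.2, closed steps preserve tightness.

A pair $x\in S$, $y\notin S$ is *usable* if one is a user and the other a creator, they are not orthogonal, and $S\cup\{y\}$ is admissible.

### B.1 Adding One Agent

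**Lemma B.1.** *Let $S$ be tight and contain a creator, and let $(x,y)$ be usable. Then two steps can make $S\cup\{y\}$ acute with margin at least $s_0$.*

*Proof.* If $y$ is a user, assign all users of $S\cup\{y\}$ to $x$. If $y$ is a creator, assign $x$ to $y$ and the other users of $S$ to a creator of $S$. Send any remaining users to a creator outside $S\cup\{y\}$. Use this assignment twice.

Orient so that $S$ has diameter at most $\epsilon$ and $\langle x,y\rangle>0$. Initially, inner products within $S$ are at least $1/2$, and those between $S$ and $y$ are at least $-\epsilon$.

Let $p,q$ be nonnegative combinations of the initial vectors of $S\cup\{y\}$, each with total coefficient at most $4$. Write $p_S$ for the total coefficient on $S$ and $p_y$ for the coefficient on $y$. Then
$$
\langle p,q\rangle\ge\tfrac12p_Sq_S+p_yq_y-16\epsilon. \tag{4}
$$

In the first step, all weights within $S\cup\{y\}$ are nonnegative. So the new vectors are such combinations, with total coefficient at most $2$. Members of $S$ have coefficient at least $1/2$ on $S$, and $y'$ has coefficient at least $1/2$ on $y$. By (A3), either $y'$ has coefficient at least $\eta L/2$ on $S$, or $x'$ has coefficient at least $\eta L/2$ on $y$. By (4), inner products within $S$ remain positive, and
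$$
\langle x',y'\rangle\ge\eta L/8-16\epsilon\ge s_1.
$$

The second step therefore also has nonnegative weights, and now $w_{yx}\ge\eta\psi(s_1)$. After it, every member of $S\cup\{y\}$ has coefficient at least $\eta\psi(s_1)/4$ on $S$. By (4), all inner products are at least $2s_0-16\epsilon\ge s_0$. ∎

### B.2 Finding the Next Agent

**Lemma B.2.** *Let $n\ge3$, let the state be irreducible, and let $S$ be an admissible proper subset of the agents. Then at most two steps, closed for $S$, produce a usable pair.*

*Proof.* Suppose there is no usable pair. Let $Y$ be the set of users outside $S$. Adding a user to $S$ preserves admissibility, so $Y$ is orthogonal to every creator of $S$.

*Case 1: $Y=\emptyset$, or at least two creators lie outside $S$.* Adding any one agent preserves admissibility. So every user-creator pair across the boundary of $S$ is orthogonal. By connectivity, some $z\in S$ and $y\notin S$ of the same type are not orthogonal.

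Choose $x\in S$ of the other type and match it with $z$. Send all other users of $S$ to an outside creator, which exists in this case. Send $Y$ to a creator of $S$. Only $x$ and $z$ can move, and $\langle x',y\rangle$ is a nonzero multiple of $\langle z,y\rangle$. So $(x,y)$ becomes usable.

*Case 2: $Y\ne\emptyset$, and exactly one creator $v$ lies outside $S$.* Then $S$ contains two creators $v_1,v_2$.

Suppose first that some $y\in Y$ is not orthogonal to some user $u\in S$. Assign $u$ to $v_1$ and every other user to $v_2$. The step is closed, $y$ does not move, and $\langle v_1',y\rangle\ne0$. So $(v_1,y)$ becomes usable.

Otherwise $Y$ is orthogonal to the span of $S$. By connectivity, $v$ is not orthogonal to that span, and $v$ is not orthogonal to some $y\in Y$. Assign $Y$ to $v$ and all other users to $v_1$. This step is closed, so it preserves the span of $S$, and $y'$ is not orthogonal to that span. Now either there is a usable pair, or the previous paragraph applies. ∎

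*Proof of Lemma 3.4.* Take a non-orthogonal user-creator pair $u,v$. Lemma B.1 with $S=\{v\}$ makes the admissible set $\{u,v\}$ acute with margin at least $s_0$.

Given an admissible acute set $S$ with margin at least $s_0$, apply Lemma A.2(b) repeatedly until $S$ is tight. The number of steps is bounded in terms of $m,n,\eta_u,\eta_c,L,\psi$. If $S$ contains all agents, the state is aligned.

Otherwise we find a usable pair. For irreducible states and $n\geq3$, use Lemmas A.3 and B.2. For tie-free states, let $y$ be an outside user if there is one, and an outside creator if not, and pair $y$ with any member of $S$ of the other type. Lemma B.1 then enlarges $S$. There are fewer than $m+n$ rounds. ∎

## C Proof of Lemma 4.4

All states in this appendix are tie-free. Put $a=L\eta_u$ and $\kappa=\eta_c/\eta_u$, so that $\eta_c\le a/2$ and $\kappa\le L/2$. Write $\phi_x=\theta(x,x')$. By Lemma A.1, a user at angle $\theta$ from its assigned creator satisfies
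$$
\tfrac23a\sin\theta\le\phi_u\le\eta_u\sin\theta. \tag{5}
$$

For a fixed unit vector $c$, let $h(x)=1-|\langle x,c\rangle|$. This function is $1$-Lipschitz with respect to $\theta$. Any set on which $h\le1/4$ is acute, with margin at least $2(3/4)^2-1=1/8$.

### C.1 Moving the Users to One Creator

The first part of the next lemma is a variant of the single-creator lemma of [8], without its $\ln m$ term.

**Lemma C.1.** *Let $\epsilon\in(0,1)$, and repeatedly assign all users to a creator $v_*$. After $O(\ln(2/\epsilon)/a)$ steps, all users are within angle $\epsilon$ of $v_*$.*

*Suppose also that initially $h(v_*)\le r$ and $h(u)\le r+2e\le1/4$ for all users, where $e\ge0$. Then $h(v_*)\le r+e$ throughout.*

*Proof.* Let $\Theta=\max_u\theta(u,v_*)$. The creator moves by at most $\frac a2\sin\Theta$. The function $\theta-\frac23a\sin\theta$ is increasing, so (5) gives
$$
\Theta'\le\Theta-\tfrac a6\sin\Theta\le(1-a/10)\Theta.
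$$

For the second part, orient the users and $v_*$ toward $c$. Lemma A.2(a) gives $h(x')\le\sum_yM_{xy}h(y)$. Each user puts weight at least $a/2$ on $v_*$, and $v_*$ puts total weight at most $a/2$ on the users. By induction, after $t$ steps,
$$
h(v_*)\le r+e-(1-a)^te,\qquad h(u)\le r+e+(1-a)^te.\qquad∎
$$

### C.2 Drawing In Other Creators

**Lemma C.2.** *Let $C_1=500/L^2$. Suppose all users are within angle $\epsilon\in(0,1)$ of a creator $v_*$. Let $I$ be a set of at most $b\le L^2m/60$ other creators. There is a path of length $O_L(\ln(2/\epsilon)/\eta_c)$ that brings all users, and all of $I\cup\{v_*\}$, within angle $C_1(\epsilon+b/m)$ of the initial position of $v_*$. No other creator moves.*

*Proof.* Give each $v\in I$ its own user, called its *scout*. At each step, assign the scout to whichever of $v$ and $v_*$ is farther from it in angle. Assign all other users to $v_*$.

Let $\gamma=L\kappa/4$, and define
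$$
\ell_u=\begin{cases}\theta(u,v_*)+\gamma^{-1}\big(\theta(u,v_*)+\theta(u,v)\big)&\text{if $u$ is the scout of $v$,}\\ \theta(u,v_*)&\text{otherwise.}\end{cases}
$$
Write $\Delta=\phi_{v_*}$. We claim that
$$
\ell_u'\le\ell_u-\phi_u+(1+\gamma^{-1})\Delta\ \text{ for scouts},\qquad\ell_u'\le\ell_u-\phi_u+\Delta\ \text{ for other users}. \tag{6}
$$

If $u$ is assigned to $v_*$, then $\theta(u,v_*)$ increases by at most $\Delta-\phi_u$. If $u$ is also the scout of $v$, then $v$ stays still and $\theta(u,v)$ increases by at most $\phi_u$. This gives (6) for these users.

If a scout $u$ is assigned to its creator $v$, then $\theta(u,v_*)$ increases by at most $\Delta+\phi_u$. By Lemma A.1, $\theta(u,v)$ decreases by exactly $\phi_u+\phi_v$. So $\ell_u$ increases by at most $\phi_u-\phi_v/\gamma+(1+\gamma^{-1})\Delta$. Moreover, $\phi_v\ge\frac12L\eta_c\sin\theta(u,v)\ge2\gamma\phi_u$. This proves (6).

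*The movement of $v_*$.* Its audience has at least $m-b$ users. By Lemma A.1 and (5), $\sum_u\phi_u\ge\frac{2L(m-b)}{3\kappa}\Delta$. Let $\Psi=\sum_u\ell_u$. Summing (6) and using $m\le Lm/(2\kappa)$ gives
$$
\Psi-\Psi'\ge\frac1\kappa\Big(\frac{Lm}6-\frac{2Lb}3-\frac{4b}L\Big)\Delta\ge\frac{Lm}{12\kappa}\Delta.
$$
Initially $\Psi\le m\epsilon+\pi b/\gamma$. Hence the sum of $\Delta$ over all steps is at most
$$
E:=6\epsilon+\frac{48\pi b}{L^2m}.
$$

*The movement of the others.* By (6), users who are not scouts stay within $\epsilon+E$ of $v_*$. A scout is at angle at least $\gamma\ell_u/3$ from its assigned creator, so (5) gives $\phi_u\ge a\gamma\ell_u/9$. Since $a\gamma=L^2\eta_c/4$, inequality (6) yields
$$
\gamma\ell_u'\le(1-L^2\eta_c/36)\,\gamma\ell_u+2\Delta.
$$
Initially $\gamma\ell_u\le5$. After $\lceil36\ln(5/\epsilon)/(L^2\eta_c)\rceil$ steps, we therefore have
$$
\theta(u,v_*)+\theta(u,v)\le\gamma\ell_u\le\epsilon+2E.
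$$
All the agents in question are then within $\epsilon+3E\le C_1(\epsilon+b/m)$ of the initial position of $v_*$. ∎

### C.3 Reaching All Creators

A *recruitment* by $v_*$ with parameters $(\epsilon,b)$ is the path of Lemma C.1 followed by that of Lemma C.2. It takes $O_L(\ln(2/\epsilon)/\eta_c)$ steps. Put $e=C_1(\epsilon+b/m)$. The two lemmas give the following property.

> (∗) If $h(v_*)\le r$ and all users have $h\le r+2e\le1/4$ before a recruitment, then all users and all of $I\cup\{v_*\}$ have $h\le r+2e$ after it.

*Proof of Lemma 4.4.* Let $\delta=1/(56C_1)$, $b=\lfloor\delta m\rfloor$ and $Q=\lceil\log_2\lceil n/b\rceil\rceil$. If $C$ is large enough, $m\ge C\ln n$ ensures that $1\le b\le L^2m/60$ and $m\ge16C_1Q$.

Use Lemma C.1 to bring all users within angle $\delta$ of one creator. Let $c$ be that creator's resulting position, and call that creator *recruited*. It and all users have $h\le\delta$.

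Now run levels $j=Q,Q-1,\dots,0$. In a level, each creator that was recruited before the level performs one recruitment in turn.

- At level $j\ge1$, it recruits one new creator, with parameters $(\delta2^{-j},1)$.
- At level $0$, it recruits up to $b$ new creators, with parameters $(\delta,b)$.

Stop when all creators are recruited. This happens because $b2^Q\ge n$.

Suppose that all users and recruited creators have $h\le r$ when a level begins. Each of these creators stays still until its turn. So (∗) applies to every recruitment in the level with the same $r$, and the bound rises by only $2e$ over the whole level. The final bound is at most
$$
\delta+2C_1\sum_{j=1}^Q\Big(\delta2^{-j}+\frac1m\Big)+4C_1\delta\le7C_1\delta+\frac{2C_1Q}m\le\frac14.
$$
This justifies each use of (∗), and shows that the final state is aligned. The length of the path is
$$
O_L\Big(\frac1{\eta_c}\sum_{j=0}^Q2^{Q-j}(j+1)\Big)=O_L\Big(\frac{2^Q}{\eta_c}\Big)=O_L\Big(\frac{1+n/m}{\eta_c}\Big).\qquad∎
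$$

## D Proof of Lemma 4.5

### D.1 Targets and the Potential

Choose $K=K(d)$ unit vectors, called *targets*, such that every unit vector is within $1/20$ of one of them. Divide the users into $K$ classes of size at least $m/(2K)$, one for each target. Divide the creators likewise into classes of size at least $n/(2K)$.

For an agent $x$, let $c_x$ be its target, signed so that $\langle x,c_x\rangle\ge0$. Write
$$
c_x=(1-h_x)x+s_xe_x,
$$
where $s_x\ge0$ and $e_x$ is a unit vector orthogonal to $x$. If $s_x=0$, choose $e_x$ by a fixed Borel rule. Other choices below are made by lowest index. We have $h_x\le s_x$ and $h_x\le s_x^2\le2h_x$. Call $x$ *placed* if $s_x\le1/40$. A placed agent is within $1/20$ of $c_x$.

The *guide class* of $x$ is a class whose target is within $1/20$ of $(x+e_x)/\sqrt2$. A placed agent $y$ of that class, suitably oriented, has $\langle y,x\rangle\ge1/2$ and $\langle y,e_x\rangle\ge1/2$. Hence
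$$
\begin{aligned}
\langle f(v,u)v,e_u\rangle&\ge L/2&&\text{if $v$ is placed and in the guide class of $u$,}\\
\langle g(u,v)u,e_v\rangle&\ge L/2&&\text{if $u$ is placed and in the guide class of $v$.}
\end{aligned} \tag{7}
$$

Set
$$
W=\Big\lfloor\frac{Lm}{4000K}\Big\rfloor,\qquad\beta=\frac L{8000K},\qquad\mu=\lceil W/n\rceil,\qquad r=\min(n,W),\qquad c_0=\frac1{6400K}.
$$
For large $m$ we have $W\ge\beta m$. Also $W\le\mu r\le2W$ and $\mu\min(m,n)\le m$. Define
$$
\Phi=\frac1{\eta_u}\sum_uh_u+\frac\mu{\eta_c}\sum_vh_v,\qquad H=\frac{c_0\mu n}{\eta_c}.
$$
Since $\mu n\ge\max(n,\beta m)$, we can take $c_2=c_0\beta/2$.

From now on assume $\Phi\le H$; elsewhere $\sigma^*$ is arbitrary. Every class contains a creator with $h_v\le2Kc_0=1/3200$, and that creator is placed. This proves (a).

### D.2 The Effect of One Step

Let $\|z\|\le1$, $\langle z,x\rangle\ge0$ and $N=\|x+z\|$. Then $(1+\langle z,x\rangle)/N\ge1-\|z\|^2/2$ and $|1/N-1|\le\|z\|$. It follows that
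$$
1-|\langle\mathcal P(x+z),c_x\rangle|\le h_x-s_x\langle z,e_x\rangle+2\|z\|^2.
$$

For an assignment $\sigma$, put $\zeta_u=f(\sigma(u),u)\sigma(u)$. Let $\zeta_v$ be the mean of $g(u,v)u$ over the audience of $v$, and $0$ if there is no audience. At most $\min(m,n)$ creators have an audience, so
$$
\Phi'-\Phi\le-F(\sigma)+4m\eta_u,\qquad F(\sigma)=\sum_us_u\langle\zeta_u,e_u\rangle+\mu\sum_vs_v\langle\zeta_v,e_v\rangle. \tag{8}
$$
For the same reason $|F(\sigma)|\le2m$. This proves (b).

### D.3 The Steering Rule

Let $A$ be the mean of $s_u$ over users, and $B$ the mean of $s_v$ over creators. At most $m/(4K)$ users have $s_u>4KA$. So each class has at least $m/(4K)\ge2W$ users with $s_u\le4KA$.

Define $\sigma^*$ as follows.

1. Choose one placed creator in each class, called its *beacon*.
2. Let $I$ consist of the $r$ creators with largest $s_v$. Assign to each $v\in I$ exactly $\mu$ users from its guide class, all with $s_u\le4KA$. Call these users *workers*. There are at most $2W$ of them, so they can be chosen distinct.
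3. Assign every other user to the beacon of its guide class.

By (7), a user who is not a worker contributes at least $\frac L2s_u$ to $F(\sigma^*)$. A worker contributes at least $-s_u\geq \frac L2s_u-2s_u$. So the users contribute at least
$$
\tfrac L2mA-16KWA\ge\tfrac L4mA.
$$

For the creators, there are two cases.

- If $A\le1/(160K)$, all workers are placed. By (7), each $v\in I$ that is not a beacon contributes at least $\frac L2\mu s_v$. Each beacon contributes at least $-\mu$, and the other creators have no audience. Since $\mu\sum_Is_v\ge\mu rB\ge WB$, the total is at least $\frac L2WB-2\mu K$.
- If $A>1/(160K)$, the total is at least $-2W-\mu K\ge\frac L2WB-3W-2\mu K$. In this case $3W\le\frac L8mA$.

In both cases,
$$
F(\sigma^*)\ge\tfrac L8mA+\tfrac L2WB-2\mu K\ge\tfrac L2W(A+B)-2\mu K.
$$

Since $\eta_c\le\eta_u$ and $m\le\mu n/\beta$, we have $\Phi\le\frac{\mu n}{\beta\eta_c}(A+B)$. So $\Phi\ge H/3$ implies $A+B\ge\beta c_0/3$. Put $c_1=L\beta^2c_0/12$. Because $\mu\le m(1/m+1/n)$, for large $m$, $n$ and $1/\eta_u$ we obtain
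$$
F(\sigma^*)-4m\eta_u\ge2c_1m-2\mu K-4m\eta_u\ge c_1m. \tag{9}
$$

### D.4 The Effect of Errors

Let $\sigma$ differ from $\sigma^*$ at $k$ users. The user part of $F$ changes by at most $2k$.

If $\mu=1$, at most $2k$ creators are affected, and the creator part changes by at most $4k$.

If $\mu>1$, then $r=n$, so every creator has an audience $J_v^*$ of size at least $\mu$ under $\sigma^*$. Let $J_v$ be its audience under $\sigma$. The two means of vectors of norm at most $1$ satisfy
$$
\|\zeta_v-\zeta_v^*\|\le\frac{|J_v\triangle J_v^*|+\big||J_v|-|J_v^*|\big|}{|J_v^*|}\le\frac{2|J_v\triangle J_v^*|}\mu.
$$
Since $\sum_v|J_v\triangle J_v^*|=2k$, the creator part again changes by at most $4k$.

Thus $F(\sigma)\ge F(\sigma^*)-6k$. Together with (8) and (9), this proves (c). ∎

## E Missing Proofs from Sections 3 and 5

### E.1 Proof of Proposition 3.2

A state with no orthogonal pair is irreducible, which gives the first claim.

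For the second, fix a path. Fix also one analytic branch of $f$ and of $g$ for each matched pair at each step. Because $\sum_y|w_{xy}|<1$, the resulting formulas are defined and analytic on the whole connected manifold $(\mathbb S^{d-1})^{m+n}$.

Each final user-creator inner product equals $1$ when all initial vectors coincide. It is therefore a nonzero analytic function, and its zero set is null. Every state that is not tie-free lies in one of these countably many zero sets, as one sees by following a path to its first orthogonal user-creator pair. ∎

### E.2 Proof of Proposition 5.1

Call the user $u$ and the creators $v_0,\dots,v_3$. Let $\rho=\langle u,v_0\rangle$, and let $G$ be the Gram matrix of $v_1,v_2,v_3$. Define $Z=(A,B)\in\mathbb R^3\times\mathbb R^3$ by $A_i=\langle u,v_i\rangle$ and $B_i=\langle v_0,v_i\rangle$.

Let $\Gamma$ be the $3\times3$ matrix with diagonal entries $1$ and other entries $-1/3$. It is positive definite. So in dimension $4$, the open set
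$$
\mathcal N_\delta=\{\|Z\|<\delta,\ \|G-\Gamma\|<\delta,\ 1-\rho<\delta\}
$$
is nonempty for every $\delta>0$. In $\mathcal N_\delta$, direct substitution shows that recommending $v_i$ gives $Z'=M_iZ+O(\delta\|Z\|)$, where
$$
M_0(A,B)=\Big(\frac{A+\eta_uB}{1+\eta_u},\ \frac{B+\eta_cA}{1+\eta_c}\Big),
$$
$$
M_i(A,B)=\big(A+A_i(\eta_u\Gamma+\eta_cI)e_i,\ B+\eta_cA_ie_i\big)\qquad(i=1,2,3).
$$
These four linear maps are invertible. In one step, $G$ changes by $O(\|Z\|)$ and $\rho$ decreases by at most $O(\|Z\|)$. For a word $\omega$ in the letters $0,\dots,3$, let $M_\omega$ be the corresponding product, with the first letter acting first.

*Step (1): reversing a vector.* For $i=1,2,3$, let $P_i=\Gamma e_ie_i^\top$ and $N_i=I+\eta_uP_i$. Since $P_i^2=P_i$, we have $(1+\eta_u)^{-k}N_i^k\to P_i$ as $k\to\infty$. If consecutive indices are distinct, then
$$
B^\top P_{i_l}\cdots P_{i_1}B=(\Gamma B)_{i_l}\,(-1/3)^{l-1}B_{i_1}.
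$$
For $B\ne0$, choose $i_1$ and $i_l$ so that the outer factors are nonzero. A triangle has walks of both parities between any two vertices, so we can make this expression negative.

Hence some product $N$ of the $N_i$ satisfies $B^\top NB<0$. By compactness, a finite list of products serves all unit vectors $B$. The list does not depend on $\eta_c$.

*Step (2): shrinking $Z$.* The powers of $M_0$ converge to the map $M_\infty$ that replaces both $A$ and $B$ by $B+\nu(A-B)$, where
$$
\nu=\frac{\eta_c/(1+\eta_c)}{\eta_c/(1+\eta_c)+\eta_u/(1+\eta_u)}=\eta_c\frac{1+\eta_u}{\eta_u}+O(\eta_c^2).
$$
Start at $(B,B)$ with $\|B\|=1$, and apply the maps $M_i$ in the order given by the product $N$ of Step (1). When $\eta_c=0$, the increments $\eta_uA_i\Gamma e_i$ sum to $(N-I)B$. So the result is
$$
\Big(NB+O(\eta_c),\ \ B+\frac{\eta_c}{\eta_u}\Gamma^{-1}(N-I)B+O(\eta_c^2)\Big).
$$
Applying $M_\infty$ gives $(\hat B,\hat B)$, with
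$$
\hat B=B+\eta_c\Sigma(N-I)B+O(\eta_c^2),\qquad\Sigma=\frac{\Gamma^{-1}+(1+\eta_u)I}{\eta_u}.
$$
The matrix $\Sigma$ is positive definite, and $B^\top(N-I)B<-1$. So for small $\eta_c$, uniformly in $B$,
$$
\hat B^\top\Sigma^{-1}\hat B\le B^\top\Sigma^{-1}B-\eta_c\|B\|^2.
$$
Fix such an $\eta_c$. By homogeneity, the same contraction is available for every $B\neq0$.

For any $Z$, the closure of $\{M_\omega Z\}_\omega$ is invariant under every $M_i$, hence under $M_\infty$. Iterating the contraction shows that this closure contains $0$. By compactness, there is $T$ such that every $Z$ has a nonempty word of length at most $T$ with $\|M_\omega Z\|\le\frac12\|Z\|$.

*Step (3): a policy that tolerates exploration.* Put $\lambda=2^{-1/T}$ and
$$
V(Z)=\min_{0\le|\omega|<T}\lambda^{-|\omega|}\|M_\omega Z\|.
$$
The function $V$ is Lipschitz. By invertibility, it is bounded above and below by positive multiples of $\|Z\|$.

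It also satisfies $\min_iV(M_iZ)\le\lambda V(Z)$. If the minimizing word is nonempty, take $i$ to be its first letter. Otherwise take the first letter of the word from Step (2).

Recommend a creator minimizing $V(M_iZ)$ with probability $1-3p_0$, and each other creator with probability $p_0$. For sufficiently small $p_0$ and $\delta<1/10$, there is $\lambda_1<1$ such that $\mathbb E[V(Z')\mid\text{past}]\le\lambda_1V(Z)$ in $\mathcal N_\delta$.

Start in $\mathcal N_{\delta'}$ with $\delta'\le\delta/2$, and let $\tau$ be the exit time from $\mathcal N_\delta$. Then $\mathbb E[V(Z_t)\mathbf 1_{t\le\tau}]\le\lambda_1^tV(Z_0)$, so
$$
\mathbb E\sum_{t\le\tau}\|Z_t\|=O(\delta').
$$
By the one-step bounds on $G$ and $\rho$, an exit requires $\sum_{t\le\tau}\|Z_t\|=\Omega(\delta)$. Markov's inequality gives $\Pr[\tau<\infty]=O(\delta'/\delta)$, which is at most $1/2$ for small $\delta'$. On the event $\tau=\infty$, we have $|\langle u,v_1\rangle|<1/10$ at all times. ∎
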